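\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Conditional Random Fields and Support Vector Machines on Graphs:\\ Sharp Consistency Conditions for the Hybrid Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid loss of Shi, Reid and Caetano puts weight $\alpha$ on the log loss and $1-\alpha$ on the hinge loss. Their consistency theorem assumes that every label can be scored independently, which is not the case in structured prediction. We give a consistency condition for arbitrary factor graphs and prove that it is sharp. With the Hamming margin the condition is $\rho\eta<(1-\alpha)q^*$. Here $q^*$ is the probability of the best label, $\eta$ is the largest probability that a factor deviates from that label, and $\rho$ is the fractional hypertree width. No dominant label is required, and the resulting regret bound is linear.

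We also determine exactly how large $q^*$ must be to guarantee consistency by itself. For $\alpha>0$ the threshold is $1/(2-\alpha)$ on chains and trees, and $(w+1)/(w+2-\alpha)$ on graphs of treewidth $w\ge2$. No threshold below $1$ works on planar graphs. Relaxing the hinge term to a linear program restores the threshold $1/(2-\alpha)$ on all graphs.
\end{abstract}

\section{Introduction}

A structured predictor can be trained to model label probabilities, as in a Conditional Random Field (CRF)~\cite{crf}, or to separate the correct label from its rivals, as in a Support Vector Machine (SVM)~\cite{m3n,tsoch}. When every label has its own score, the first method is always consistent, while the second is in general consistent only if some label has probability above $\frac12$~\cite{liu,tewari}. Shi, Reid and Caetano~\cite{shi} proposed a mixture of the two losses. Their main theorem gives conditions on the label distribution under which the mixture is consistent.

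That theorem concerns minimisation over all score vectors. CRFs and structured SVMs do not have this freedom. However rich their features of the observation may be, their scores are sums of terms that each involve only a few output variables. We extend the theorem to this setting and find that the two losses exchange roles: a guarantee that is independent of the size of the model requires enough weight on the \emph{hinge} loss.

Having fixed the models and losses (\S\ref{sec:losses}), we prove a consistency theorem for every factor graph, which contains the dominant label guarantee of~\cite{shi} as its single-variable case (\S\ref{sec:cond}). We show that its main condition cannot be weakened, and compute the exact amount of label dominance needed on the standard families of graphs (\S\ref{sec:sharp}). We then show that approximate inference removes the dependence on the graph (\S\ref{sec:lp}), and finish with an error bound (\S\ref{sec:bound}).

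\section{Losses for Structured Prediction}\label{sec:losses}

A \emph{label} $y$ assigns to each of finitely many variables $i$ a value $y_i$ in a finite alphabet. Let $\Y$ be the set of all labels. A \emph{model} is given by a family of sets $C$ of variables, called \emph{factors}, which together contain every variable. Its score vectors form the linear space
\[
V=\Big\{f\in\mathbb{R}^{\Y} : f_y=\sum_C\theta_C(y_C)\text{ for some real tables }\theta_C\Big\}.
\]
The model is \emph{pairwise} if its factors are the vertices and edges of a graph. Multiclass classification is the case of one variable, where $V=\mathbb{R}^{\Y}$.

A score vector defines the distribution $p_y(f)\propto\exp(f_y)$. For $\alpha\in[0,1]$ the \emph{hybrid loss} is
\[
\ell_\alpha(f,y)=-\alpha\ln p_y(f)+(1-\alpha)\ell_H(f,y),\qquad
\ell_H(f,y)=\max_{y'}\big(f_{y'}+\Delta(y,y')\big)-f_y .
\]
We treat two margins $\Delta$. The \emph{flat} margin $\one[y\ne y']$ is the one used in~\cite{shi}. The \emph{Hamming} margin $d(y,y')=|\{i:y_i\ne y'_i\}|$ is the usual one for structured SVMs~\cite{m3n}. The two coincide in the multiclass case. The conditional risk under a label distribution $q$ is
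\begin{equation}\label{eq:risk}
L_q(f)=\alpha\ln\sum_y\exp(f_y)+(1-\alpha)\sum_yq_y\max_{y'}\big(f_{y'}+\Delta(y,y')\big)-\E_qf .
\end{equation}

\subsection{The Width of a Model}

A \emph{tree decomposition} is a tree of sets of variables, called bags, such that each factor lies in some bag and the bags containing any one variable form a subtree. The treewidth is the least possible size of the largest bag, minus one.

We say that a model has \emph{width at most $\rho$} if it has a tree decomposition and weights $\lambda_{B,C}\ge0$ such that, for each bag $B$,
\begin{equation}\label{eq:cover}
\sum_C\lambda_{B,C}\le\rho,\qquad \sum_{C\ni i}\lambda_{B,C}\ge1\quad\text{for all }i\in B .
\end{equation}
The least such $\rho$ is the fractional hypertree width of Grohe and Marx~\cite{grohe}. It is at least $1$. It equals $1$ for chains and trees, and for every model whose factors form a junction tree. A model of treewidth $w$ has width at most $w+1$.

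\section{Fisher Consistency For Factorised Models}

A vector $f$ is \emph{aligned} with $q$ if each of its maximisers maximises $q$. Write $\Reg_q(f)=L_q(f)-\inf_VL_q$. We call $\ell_\alpha$ \emph{conditionally Fisher consistent for classification} (conditionally FCC) \emph{for $q$ over $V$} if $\Reg_q$ is bounded away from zero on the vectors of $V$ that are not aligned with $q$. This implies the requirement of~\cite{shi} that minimisers be aligned, and it remains meaningful when no minimiser exists. All our counterexamples exhibit a minimiser that is not aligned, so the results hold under either definition.

Earlier conditional results take $V=\mathbb{R}^{\Y}$. Liu~\cite{liu} showed that the multiclass hinge loss is consistent when $\max_yq_y>\frac12$, and that constant vectors minimise its risk when $\max_yq_y<\frac12$. Nowak-Vila, Rudi and Bach~\cite{nowak22} extended the positive half to every metric margin. Their result passes to factorised models and settles the threshold for $\alpha=0$ below. Limits on consistency without dominance are given in~\cite{nowak22,mao,fei}. Constrained scores have been analysed for other surrogates, including the quadratic loss~\cite{osokin} and adversarial losses~\cite{fathony,nowak20}. We know of no earlier conditional guarantee for the hybrid loss over a factorised model.

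For unrestricted scores, Theorem~1 of~\cite{shi} (see also~\cite{shi15}) asserts that $\ell_\alpha$ is conditionally FCC if $q_1>\frac12$ or if $\alpha>1-(q_1-q_2)/(1-2q_1)$, where $q_1$ and $q_2$ are the two largest probabilities. We recover the first clause below. The second is incorrect as stated. It holds for $q=(0.4,0.3,0.3)$ and $\alpha=0.6$, yet $f=0$ minimises that risk (Appendix~\ref{app:cert}).

\subsection{Conditional Consistency on a Factor Graph}\label{sec:cond}

Given $q$, let $y^*$ be a most likely label and put
\[
q^*=q_{y^*},\qquad \eta=\max_C\;q(y_C\ne y^*_C).
\]
We call $\eta$ the \emph{local noise}. It is at most $1-q^*$, and is much smaller when the errors are spread over a large structure. If $\eta<q^*$, then $y^*$ is the only mode of $q$ and each $y^*_i$ is the only mode of its marginal. In that case $y^*$ is the Bayes prediction for both the 0-1 error and the Hamming error.

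\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1]$, let the model have width at most $\rho$, and let $q$ be any distribution over its labels.
\begin{enumerate}
\item[(a)] With the Hamming margin, every $f\in V$ satisfies
\begin{equation}\label{eq:linear}
\Reg_q(f)\ge\big((1-\alpha)q^*-\rho\eta\big)\,\ell_H(f,y^*).
\end{equation}
Hence $\ell_\alpha$ is conditionally FCC for $q$ over $V$ whenever
\begin{equation}\label{eq:cond}
\rho\eta<(1-\alpha)q^* .
\end{equation}
With the flat margin, \eqref{eq:linear} holds with $\max_yf_y-f_{y^*}$ in place of $\ell_H(f,y^*)$.
\item[(b)] With either margin, $\ell_\alpha$ is conditionally FCC for $q$ over $V$ whenever some $u\in V$ with $u_{y^*}=0$ and $u_y\ge1$ for $y\ne y^*$ satisfies
\begin{equation}\label{eq:condb}
\E_qu<\frac\alpha2+(1-\alpha)q^* .
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:pos} has the proof. When $V=\mathbb{R}^{\Y}$ we may take $u_y=\one[y\ne y^*]$, and \eqref{eq:condb} becomes exactly $q^*>\frac12$. In any model we may take $u=d(y^*,\cdot)$, so that \eqref{eq:condb} limits the expected number of deviating variables.

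Condition \eqref{eq:cond} places no limit on that number, and does not need a dominant label. For example, take $\alpha=\frac12$ on a chain of any length. It is enough that the best tagging have probability $0.1$ and that each adjacent pair of tags deviate from it with probability below $0.05$. The distribution $q$ need not factorise in any way.

\subsection{Sharpness and Label Dominance}\label{sec:sharp}

If $q^*>\rho/(\rho+1-\alpha)$ then \eqref{eq:cond} holds automatically, since $\eta\le1-q^*$. At every smaller value of $q^*$, inconsistency occurs arbitrarily close to the boundary of \eqref{eq:cond}.

\begin{theorem}\label{thm:sharp}
Use the Hamming margin. Let $\alpha\in(0,1]$, let $\rho\ge1$ be an integer, and let $0<t<\rho/(\rho+1-\alpha)$ and $0<\delta<t/2$. There are a model of width at most $\rho$, pairwise if $\rho\ge2$, and a distribution $q$ with
\[
|q^*-t|<\delta,\qquad \eta<\frac{(1-\alpha)t}{\rho}+\delta,\qquad q_y<\delta\ \text{ for all }y\ne y^*,
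\]
such that $L_q$ has a minimiser over $V$, and every minimiser scores some label strictly above $y^*$.
\end{theorem}

The second largest probability in these examples is arbitrarily small. Thus no assumption on the gap between the two most likely labels can improve \eqref{eq:cond}.

Define the \emph{dominance threshold} of a family of models as the infimum of those $\tau\le1$ for which $\ell_\alpha$ is conditionally FCC, over every model in the family, for every $q$ with $q^*>\tau$. Alphabets may have any finite size. For unrestricted scores the threshold is at most $\frac12$.

\begin{theorem}\label{thm:thresholds}
With the Hamming margin and $\alpha\in(0,1]$, the dominance thresholds are as follows.
\begin{center}
\begin{tabular}{l|c}
Family of models & Threshold\\ \hline
pairwise, on chains or on trees & $1/(2-\alpha)$\\
width at most $\rho$, for an integer $\rho\ge1$ & $\rho/(\rho+1-\alpha)$\\
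pairwise, treewidth at most $w$, for $w\ge2$ & $(w+1)/(w+2-\alpha)$\\
pairwise, on planar graphs & $1$
\end{tabular}
\end{center}
For $\alpha=0$ all four thresholds are $\frac12$. With the flat margin the threshold is $1$ already on chains, for every $\alpha\in[0,1]$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:neg}. In outline, a vector $f$ is optimal if the factor marginals of $q$ are a mixture of those of $p(f)$ and those of the labels chosen by loss-augmented inference. We show that auxiliary variables can move the marginals of $p(f)$ almost anywhere without changing the chosen labels. It then remains to solve a combinatorial problem. We build deviations from $y^*$ that exclude one another during inference, but whose marginals can be reproduced by noise in which $\rho$ of them occur at once.

Theorem~\ref{thm:thresholds} has three notable consequences. First, on graphs of treewidth at least two, the threshold is discontinuous at $\alpha=0$: any positive weight on the log loss raises it from $\frac12$ to more than $(w+1)/(w+2)$. Second, the dominance guarantee for the flat margin does not extend to the chain models used in the experiments of~\cite{shi}. By Theorem~\ref{thm:main}(a), a minimiser can then fail under \eqref{eq:cond} only by tying $y^*$ with another label. Third, a minor-closed class of graphs either has bounded treewidth or contains all planar graphs~\cite{rs}. So for the Hamming margin and $0<\alpha<1$, such a class has threshold below $1$ \emph{if and only if} its treewidth is bounded.

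\subsection{Relaxed Inference}\label{sec:lp}

On graphs of large width, the maximisation in the hinge loss is commonly replaced by a linear program. Let $\mathbb{L}$ be the \emph{local polytope}, the set of families $\mu=(\mu_C)$ of distributions on the factors that agree on their single-variable marginals $\mu_i$. Put $d(y,\mu)=\sum_i(1-\mu_i(y_i))$. The \emph{relaxed hybrid loss} is the function of the tables $\theta$ obtained by replacing $\ell_H$ with
\[
\bar\ell_H(\theta,y)=\max_{\mu\in\mathbb{L}}\big(\langle\theta,\mu\rangle+d(y,\mu)\big)-\sum_C\theta_C(y_C).
\]
Its regret is measured against the infimum over all $\theta$.

\begin{theorem}\label{thm:lp}
For every model and every $\alpha\in[0,1]$, the regret of the relaxed hybrid loss at $\theta$ is at least $\big((1-\alpha)q^*-\eta\big)\bar\ell_H(\theta,y^*)$. This loss is therefore conditionally FCC whenever $\eta<(1-\alpha)q^*$. Its dominance threshold over all models is exactly $1/(2-\alpha)$.

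The regret bound also holds if the log partition function is replaced by $\max_{\mu\in\mathbb{L}}(\langle\theta,\mu\rangle+S(\mu))$ for any continuous $S$, such as the Bethe or a tree-reweighted entropy.
\end{theorem}

The proof is in Appendix~\ref{app:lp}. Relaxed training is known to behave well in other respects~\cite{kulesza,finley}, and to encourage integral solutions~\cite{meshi}. Theorems~\ref{thm:thresholds} and~\ref{thm:lp} show that it can be consistent where exact training is not. For $\alpha=\frac12$ on planar graphs, the relaxed loss succeeds as soon as $q^*>\frac23$, while the exact loss can fail with $q^*$ arbitrarily close to $1$.

\subsection{Error Bound}\label{sec:bound}

Now let the label distribution $q(x)$ depend on a random observation $x$, and use the Hamming margin. Suppose that $c(x)=(1-\alpha)q^*(x)-\rho\eta(x)$ is positive almost surely. For a measurable map $x\mapsto f(x)\in V$, let $h_f(x)$ be a maximiser of $f(x)$, and let $\mathcal{E}=\E\Reg_{q(x)}(f(x))$ be the excess hybrid risk. Since $\ell_H(f(x),y^*(x))\ge d(h_f(x),y^*(x))$, inequality \eqref{eq:linear} gives, for every $s>0$,
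\[
\E\big[c(x)\,d(h_f(x),y^*(x))\big]\le\mathcal{E},\qquad
\mathbb{P}\big(h_f(x)\ne y^*(x)\big)\le\mathbb{P}(c(x)<s)+\frac{\mathcal{E}}{s}.
\]
Neither bound involves the number of variables or the sizes of the alphabets. Both hold for the relaxed loss with $\rho$ replaced by $1$.

\section{Conclusion and Discussion}

Over factorised models, the consistency of the hybrid loss is governed by a comparison between the hinge weight on the best label, $(1-\alpha)q^*$, and the local noise multiplied by the width. The comparison is sharp at every integer width. The results favour a Hamming margin over a flat one and, on graphs with cycles, a relaxed hinge term over an exact one.

\subsection{Future Work}

Our thresholds are worst cases over families of models, and a particular small model may tolerate more noise. The examples on chains use three symbols per variable, but the others use larger alphabets. The exact thresholds for binary variables, and for a given graph such as a square grid, remain open.

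\begin{thebibliography}{99}\small
\bibitem{fathony} R.~Fathony, A.~Rezaei, M.~A. Bashiri, X.~Zhang and B.~D. Ziebart. Distributionally robust graphical models. In \emph{NeurIPS}, 2018.
\bibitem{fei} J.~Fei and J.~Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.
\bibitem{finley} T.~Finley and T.~Joachims. Training structural SVMs when exact inference is intractable. In \emph{ICML}, 2008.
\bibitem{grohe} M.~Grohe and D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Transactions on Algorithms}, 11(1), 2014.
\bibitem{kulesza} A.~Kulesza and F.~Pereira. Structured learning with approximate inference. In \emph{NIPS}, 2007.
\bibitem{crf} J.~Lafferty, A.~McCallum and F.~Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. In \emph{ICML}, 2001.
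\bibitem{liu} Y.~Liu. Fisher consistency of multicategory support vector machines. In \emph{AISTATS}, 2007.
\bibitem{mao} A.~Mao, M.~Mohri and Y.~Zhong. Structured prediction with stronger consistency guarantees. In \emph{NeurIPS}, 2023.
\bibitem{meshi} O.~Meshi, M.~Mahdavi, A.~Weller and D.~Sontag. Train and test tightness of LP relaxations in structured prediction. In \emph{ICML}, 2016.
\bibitem{nowak20} A.~Nowak-Vila, F.~Bach and A.~Rudi. Consistent structured prediction with max-min margin Markov networks. In \emph{ICML}, 2020.
\bibitem{nowak22} A.~Nowak-Vila, A.~Rudi and F.~Bach. On the consistency of max-margin losses. In \emph{AISTATS}, 2022.
\bibitem{osokin} A.~Osokin, F.~Bach and S.~Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In \emph{NIPS}, 2017.
\bibitem{rs} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory B}, 41, 1986.
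\bibitem{shi} Q.~Shi, M.~Reid and T.~Caetano. Conditional random fields and support vector machines: a hybrid approach. arXiv:1009.3346, 2010.
\bibitem{shi15} Q.~Shi, M.~Reid, T.~Caetano, A.~van den Hengel and Z.~Wang. A hybrid loss for multiclass and structured prediction. arXiv:1402.1921, 2014.
\bibitem{m3n} B.~Taskar, C.~Guestrin and D.~Koller. Max-margin Markov networks. In \emph{NIPS}, 2003.
\bibitem{tewari} A.~Tewari and P.~L. Bartlett. On the consistency of multiclass classification methods. \emph{JMLR}, 8, 2007.
\bibitem{tsoch} I.~Tsochantaridis, T.~Joachims, T.~Hofmann and Y.~Altun. Large margin methods for structured and interdependent output variables. \emph{JMLR}, 6, 2005.
\bibitem{wj} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 1, 2008.
\end{thebibliography}

\appendix

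\section{Proof of the Consistency Conditions}\label{app:pos}

We use the standard max-product reparameterisation (see~\cite{wj}) in the following form.

\begin{lemma}\label{lem:repar}
For any $g\in V$ and any tree decomposition, there are tables $s_B\ge0$ with $\max g-g_y=\sum_Bs_B(y_B)$ for all $y$.
\end{lemma}

\begin{proof}
Write $g_y=\sum_Bg_B(y_B)$. Take a leaf bag $B$ with neighbour $B'$, and let $m(y_{B\cap B'})$ be the maximum of $g_B$ over the variables in $B\setminus B'$. Put $s_B=m-g_B\ge0$, add $m$ to $g_{B'}$, and delete $B$. The remaining sum is $g+s_B$. It has the same maximum as $g$, because the eliminated variables occur in no other bag. Repeat until one bag $B$ remains, and for it put $s_B=\max g-g_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Consider the Hamming margin first. Put $g_y=f_y-f_{y^*}+d(y^*,y)$, so that $g\in V$, $g_{y^*}=0$ and $H:=\max g=\ell_H(f,y^*)$. Take a decomposition satisfying \eqref{eq:cover} and the tables of Lemma~\ref{lem:repar}. The numbers $c_B=s_B(y^*_B)$ are non-negative and sum to $H$. Define $u\in V$ by
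\[
u_y=\sum_Bc_B\sum_C\lambda_{B,C}\,\one[y_C\ne y^*_C].
\]
Then $u\ge0$, $u_{y^*}=0$ and $\E_qu\le\rho\eta H$. By \eqref{eq:cover}, the inner sum is at least $1$ whenever $y_B\ne y_B^*$. Hence
\[
u_y\ge\sum_{B:\,y_B\ne y^*_B}c_B\ge\sum_B\big(c_B-s_B(y_B)\big)=g_y ,
\]
which says that $\ell_H(f-u,y^*)=0$.

Replace $f$ by $f-u$ in \eqref{eq:risk}. As $u\ge0$, neither the log partition function nor any of the maxima increases. The maximum indexed by $y^*$ falls by $H$, and the last term rises by $\E_qu$. Therefore
\[
\Reg_q(f)\ge L_q(f)-L_q(f-u)\ge(1-\alpha)q^*H-\rho\eta H,
\]
which is \eqref{eq:linear}. If $f$ is not aligned with $q$, then $f_z\ge f_{y^*}$ for some $z\ne y^*$, so $H\ge1$. This proves consistency under \eqref{eq:cond}.

For the flat margin, use the same construction with $g=f-f_{y^*}$ and $H=\max g$. There is nothing to prove if $H=0$. If $H>0$, then $\ell_H(f,y^*)=1+H$ and $\ell_H(f-u,y^*)\le1$, and the same calculation applies.

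(b) Suppose that $f$ is not aligned. Then $p_{y^*}(f)\le\frac12$ and $\ell_H(f,y^*)\ge1$. For $0<t\le1$, replacing $f$ by $f-tu$ lowers $\ell_H(f,y^*)$ by at least $t$. It also multiplies the partition function by at most $(1+\exp(-t))/2$. The other maxima in \eqref{eq:risk} do not increase, so
\[
\Reg_q(f)\ge-\alpha\ln\frac{1+\exp(-t)}2+t(1-\alpha)q^*-t\,\E_qu .
\]
The right side does not depend on $f$. It vanishes at $t=0$, and by \eqref{eq:condb} its derivative there is positive. It is thus positive for some $t\in(0,1]$.
\end{proof}

\section{Proof of Sharpness}\label{app:neg}

\subsection{Certificates of Optimality}\label{app:cert}

Every alphabet below contains a symbol $0$. The label that is zero everywhere is also written $0$, and $\delta_y$ is the point mass at $y$. For finite measures on $\Y$, write $\sigma\equiv\sigma'$ if $\sigma(y_C=b)=\sigma'(y_C=b)$ for every factor $C$ and every pattern $b$ that is not identically zero. This relation is linear and ignores multiples of $\delta_0$. For two probability distributions it says that all factor marginals agree, or equivalently that $\sigma-\sigma'$ is orthogonal to $V$.

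A \emph{response} to $f$ is a Markov kernel $\pi$ on $\Y$ such that each $\pi_y$ is supported on the maximisers of $f+\Delta(y,\cdot)$. Write $q\pi=\sum_yq_y\pi_y$. The subgradients of \eqref{eq:risk} at $f$ are the vectors $\alpha p(f)+(1-\alpha)q\pi-q$. Thus $f\in V$ minimises $L_q$ over $V$ if the \emph{balance equation}
\begin{equation}\label{eq:balance}
q\equiv\alpha p+(1-\alpha)\,q\pi
\end{equation}
holds for $p=p(f)$ and some response $\pi$. For $\alpha=0$ and unrestricted scores this is the coupling certificate used in~\cite{nowak22,fei}. For $\alpha>0$ the minimiser is unique up to an additive constant, because the log partition function is strictly convex modulo constants.

As a first use, take one variable with $q=(0.4,0.3,0.3)$, $\alpha=0.6$ and $f=0$. The kernel with rows $(0,\frac12,\frac12)$, $(\frac56,0,\frac16)$ and $(\frac56,\frac16,0)$ is a response, and $q\pi=(\frac12,\frac14,\frac14)$. So \eqref{eq:balance} holds with $p(0)$ uniform, and $f=0$ is a minimiser.

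The next lemma removes the requirement that $p=p(f)$.

\begin{lemma}\label{lem:dec}
Let $\alpha>0$ and use the Hamming margin. Consider a pairwise model on a graph without isolated vertices. Let $f\in V$, let $\pi$ be a response to $f$, and let $q$ and $p$ be \emph{any} distributions satisfying \eqref{eq:balance}.

For every $\epsilon\in(0,\frac13)$ one can add new variables, each adjacent just to the two ends of one old edge, and find a pairwise score vector $f'$ and a distribution $q'$ with these properties:
\begin{enumerate}
\item[(i)] $f'_{(y,0)}=f_y$ for every old label $y$;
\item[(ii)] $q'$ is within total variation distance $2\epsilon$ of the law of $(y,0)$ for $y\sim q$;
\item[(iii)] $f'$ minimises $L_{q'}$ over the enlarged pairwise model, and also over the model in which each new triangle is a factor.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: making $p$ a model distribution.} Let $\omega$ be uniform on $\Y$. The distribution $\bar q=\alpha\sum_{k\ge0}(1-\alpha)^k\omega\pi^k$ satisfies $\bar q=\alpha\omega+(1-\alpha)\bar q\pi$. Replace $(q,p)$ by $(1-\epsilon)(q,p)+\epsilon(\bar q,\omega)$. This preserves \eqref{eq:balance}, moves $q$ by at most $\epsilon$, and gives $p$ full support.

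The expected log loss under $p$ is now coercive modulo constants, so it has a minimiser $f^\circ$ over $V$. Stationarity gives $p(f^\circ)\equiv p$, so we may assume $p=p(f^\circ)$. After adding a constant to $f^\circ$, we can write $f^\circ_y-f_y=\sum_e\psi_e(y_e)$, where the sum is over edges and every $\psi_e$ is positive.

\emph{Step 2: the new scores.} Choose an integer $K$ so large that all entries of the matrices $M_e(y_i,y_j)=\exp(\psi_e(y_i,y_j)/K)-1$, for $e=ij$, lie in $(0,\epsilon]$. Factor $M_e=A_eA'_e$ with both factors entrywise positive. To do so, let $A_e$ be the identity plus a small positive multiple of the all-ones matrix, and put $A'_e=A_e^{-1}M_e$.

Attach $K$ new variables to each edge $e=ij$. Each takes either the value $0$, with score $0$, or a column index $k\ge1$ of $A_e$, with score $\ln A_e(y_i,k)+\ln A'_e(k,y_j)$. Let $f'$ be $f$ plus these scores. It is pairwise and satisfies (i).

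Summing out the new variables multiplies $\exp(f_y)$ by $\prod_e(1+M_e(y_e))^K=\exp(f^\circ_y-f_y)$. So under $p(f')$ the old variables have law $p$. Given the old variables, a variable attached to $e$ has a law $\kappa_e(\cdot\mid y_e)$ with mass at most $\epsilon$ on non-zero values.

A non-zero value of a new variable has score at most $\ln\epsilon<-1$, and compared with the value $0$ it adds at most $1$ to a Hamming distance. Hence the kernel $\pi'$ that applies $\pi$ to the old variables and sets the new ones to $0$ is a response to $f'$.

\emph{Step 3: the new distribution.} Write $q_e$ and $p_e$ for edge marginals. By \eqref{eq:balance}, $q_e\ge\alpha p_e>0$. To sample from $q'$, first draw $y\sim q$. With probability $1-\epsilon$, set all new variables to $0$. Otherwise draw them independently, giving a variable attached to $e$ the value $k\ge1$ with probability
\[
\frac{\alpha p_e(y_e)\,\kappa_e(k\mid y_e)}{\epsilon\,q_e(y_e)} .
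\]
These probabilities sum to at most $1$, and the remainder goes to the value $0$. Property (ii) follows.

On a new triangle, a pattern $(y_e,k)$ with $k\ge1$ has mass $\alpha p_e(y_e)\kappa_e(k\mid y_e)$ under both $q'$ and $\alpha p(f')+(1-\alpha)q'\pi'$. These two distributions agree on old edges by \eqref{eq:balance}, so they also agree on the patterns $(y_e,0)$. The balance equation with $p(f')$ therefore holds on all old edges and all new triangles, which proves (iii).
\end{proof}

\subsection{Mutually Exclusive Deviations}

Fix integers $n\ge1$ and $r\ge3n$. The graph $\Gamma$ has $n$ \emph{hubs}, each with alphabet $\{0,\dots,r\}$. Every hub has $r$ binary \emph{leaves} attached to it. For each ordered pair of distinct hubs $(i,j)$ and each $a\in\{1,\dots,r\}$, there is a path $i,v_1,v_2,v_3,j$ with three binary inner variables of its own.

Call a label \emph{admissible} if every leaf of each hub $i$ equals $\one[y_i\ne0]$ and, on every path $(i,j,a)$,
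\[
y_{v_1}=\one[y_i=a],\qquad y_{v_1}=y_{v_2},\qquad y_{v_2}=y_{v_3},\qquad y_{v_3}y_j=0 .
\]
Each of these constraints involves a single edge. Together they allow at most one non-zero hub, and the hubs determine all other variables. So the admissible labels are $0$ and the $nr$ labels $z^{i,a}$ in which hub $i$ has value $a$. Each $z^{i,a}$ has $m=1+r+3(n-1)$ non-zero variables.

We need the following distributions on the labels of $\Gamma$.
\begin{itemize}
\item $U$ is uniform on the labels $z^{i,a}$.
\item Under $R$, the hubs are independent and uniform on $\{1,\dots,r\}$ and all leaves are $1$. The inner variables of the path $(i,j,a)$ read $110$ if $y_i=a$, and $000$ otherwise.
\item $P_{000}$, $P_{010}$ and $P_{011}$ are point masses. In each, all hubs are $0$, all leaves are $1$, and every path reads the subscript.
\end{itemize}
The measure $N=\frac1nR+\frac1{nr}P_{011}$ has total mass $\nu=(1+1/r)/n$, and
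\begin{equation}\label{eq:identity}
N\equiv U+\frac1{nr}P_{010}.
\end{equation}
To verify this, we list the non-zero patterns that each measure puts on a leaf edge and on the edges of the path $(i,j,a)$. The symbol $b$ runs over $1,\dots,r$, and every listed pattern has mass exactly $1/(nr)$.
\begin{center}
\begin{tabular}{c|cc|cc}
Edge & $\frac1nR$ & $\frac1{nr}P_{011}$ & $U$ & $\frac1{nr}P_{010}$\\[2pt] \hline
hub, leaf & $(b,1)$ & $(0,1)$ & $(b,1)$ & $(0,1)$\\
$i,v_1$ & $(b,\one[b=a])$ & none & $(b,\one[b=a])$ & none\\
$v_1,v_2$ & $(1,1)$ & $(0,1)$ & $(1,1)$ & $(0,1)$\\
$v_2,v_3$ & $(1,0)$ & $(1,1)$ & $(1,1)$ & $(1,0)$\\
$v_3,j$ & $(0,b)$ & $(1,0)$ & $(0,b),\,(1,0)$ & none
\end{tabular}
\end{center}
In each row the two halves list the same patterns, which proves \eqref{eq:identity}.

The graph $\Gamma$ has a tree decomposition with a central bag containing the hubs. Attached to it are a bag for each leaf edge and, for each path, the chain of bags $\{i,v_1,j\}$, $\{v_1,v_2,j\}$, $\{v_2,v_3,j\}$. An application of Lemma~\ref{lem:dec} adds one bag for each new triangle. Every bag but the central one thus has at most three variables and is covered by two factors.

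\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $n=\rho$ and let $r$ be large. Take $r$ copies of $\Gamma$ and a binary \emph{root} adjacent to every hub. Add the edge constraints that the root and a hub are not both non-zero. The admissible labels are now the label $z$ in which only the root is non-zero, and the labels with root $0$ that are admissible in each copy. Let
\[
f_y=\tfrac14y_{\mathrm{root}}+\big(\tfrac32-m\big)\,\#\{\text{non-zero hubs}\}-T\,\#\{\text{violated constraints}\},
\]
where $T$ is so large that all maximisers of $f+d(y,\cdot)$ are admissible, for every $y$. Note that $f_z>f_0=0$.

\emph{The response.} Call $f_{y'}+d(y,y')-d(y,0)$ the \emph{gain} of $y'$ at $y$. Say that a copy is \emph{empty} in $y$ if $y$ vanishes on it, and \emph{blocked} if each of its hubs has a leaf equal to $1$. Suppose that $y$ has root $0$, that every copy is empty or blocked, and that at least one is empty. Then $z$ has gain $\frac54$. The gain of any other admissible label is a sum over the copies. Placing $z^{i,a}$ in an empty copy contributes $\frac32$. Placing it in a blocked copy contributes at most $(\frac32-m)+(m-2)=-\frac12$. We may therefore let $\pi_y$ draw from $U$ in each empty copy and set everything else to $0$. For all other $y$, choose any maximiser.

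\emph{The distribution.} Put
\[
\beta=(1-\alpha)\Big(t+\frac{1-t}r\Big),\qquad \gamma=(1-t)\Big(1-\frac1r\Big)-\beta\nu .
\]
As $r\to\infty$, $\gamma$ tends to $1-t-(1-\alpha)t/\rho$, which is positive by the assumption on $t$. So $0<\gamma<1$ for large $r$. Let $X$ be the distribution on the labels of $\Gamma$ that sets one uniformly chosen leaf of each hub to $1$ and everything else to $0$. Then $X\equiv\frac1rP_{000}$.

Define $q$ as follows. With probability $t$ the label is $0$. Otherwise the root is $0$, one uniformly chosen copy is empty, and the other copies are drawn independently from the normalisation of $\beta N+\gamma X$. Those copies are blocked.

\emph{Balance.} By the choice of $\gamma$ and by \eqref{eq:identity}, the marginal of $q$ on any one copy is equivalent to
\[
\beta N+\gamma X\equiv\beta U+\frac{\beta}{nr}P_{010}+\frac\gamma rP_{000}.
\]
That copy is empty with probability $t+(1-t)/r$, so the marginal of $(1-\alpha)q\pi$ on it is equivalent to $\beta U$. Let $p$ have root $0$ and independent copies, each of which gives weight $\beta/(\alpha nr)$ to $P_{010}$, weight $\gamma/(\alpha r)$ to $P_{000}$, and the rest to $0$. This is a distribution for large $r$, and \eqref{eq:balance} holds within each copy. It holds on the root edges too, because the root is $0$ on both sides and the hub marginals agree.

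\emph{Conclusion.} We have $q_0=t$. Any other label has probability at most $1/r$, since it determines the empty copy. The local noise is at most $\beta\nu+1/r$, which tends to $(1-\alpha)t/\rho$. Fix a large $r$ and apply Lemma~\ref{lem:dec} with a small $\epsilon$. The three required inequalities hold for $q'$ with $y^*=0$. The minimiser $f'$ is unique up to a constant, and scores $(z,0)$ strictly above $0$.

It remains to bound the width. Add the root to the central bag of each copy, and join these bags through a bag containing only the root. Each central bag is covered by its $\rho$ root edges, so for $\rho\ge2$ the pairwise model has width at most $\rho$. For $\rho=1$ there are no paths. We then take the new triangles as factors, and every bag is a factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thresholds}}

For $\alpha>0$, the upper bounds follow from Theorem~\ref{thm:main}(a) and $\eta\le1-q^*$. The lower bound for width $\rho$ follows from Theorem~\ref{thm:sharp}. We treat the other claims in turn.

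\paragraph{Treewidth $w\ge2$.}
Use a single copy of $\Gamma$ with $n=w+1$, and let
\[
f_y=\#\{\text{non-zero hubs}\}-T\,\#\{\text{violated constraints}\},
\]
with $T$ large as before. At $y=0$, each $z^{i,a}$ has gain $1+m>0$. At a label whose leaves are all $1$, its gain is at most $1-r+(m-r)=3n-1-r<0$. So there is a response with $\pi_0=U$ and with $\pi_y=\delta_0$ on the support of $N$.

Put $t=1/(1+(1-\alpha)\nu)$ and $q=t\delta_0+(1-\alpha)tN$. Then $q\pi\equiv tU$. For large $r$, let $p$ give weight $(1-\alpha)t/(\alpha nr)$ to $P_{010}$ and the rest to $0$. By \eqref{eq:identity}, the balance equation holds. Lemma~\ref{lem:dec} yields a distribution with $q'_0\ge t-2\epsilon$ whose minimiser prefers $(z^{i,a},0)$ to $0$. All bags have at most $\max(n,3)=w+1$ variables. Finally, $t\to(w+1)/(w+2-\alpha)$ as $r\to\infty$.

\paragraph{Planar graphs.}
Draw $n\ge3$ lines in general position, and associate a bit $x_i$ with line $i$. Place a variable at the crossing of lines $i$ and $j$, with alphabet $\{0,1\}^2$, to hold $(x_i,x_j)$. Between consecutive crossings on line $i$, place a binary variable to hold $x_i$. Joining consecutive variables along each line gives a planar graph. Constrain adjacent variables to agree on their common bit, and identify the labels that satisfy all constraints with the vectors $x\in\{0,1\}^n$.

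On these labels, the function $\sum_ix_i-2\sum_{i<j}x_ix_j=1-(\sum_ix_i-1)^2$ is a sum of single-variable terms. Subtracting a large penalty for each violated constraint gives a vector $F\in V$ whose maximisers are exactly the $n$ unit vectors.

Let $U$ now be uniform on the unit vectors, let $\omega$ be uniform on $\{0,1\}^n$, and let $P$ be the point mass at $(1,\dots,1)$. Then
\[
\tfrac4n\,\omega\equiv U+\tfrac1nP,
\]
because the pattern on an edge is determined by one pair $(x_i,x_j)$, and both sides give mass $1/n$ to each non-zero value of that pair. For large $n$, let $q$ give weight $4(1-\alpha)/n$ to $\omega$, and let $p$ give weight $(1-\alpha)/(\alpha n)$ to $P$, with the rest on $0$ in both cases. Then $q\equiv\alpha p+(1-\alpha)U$.

To find the scores, consider
\[
\Psi(f)=\sum_yq_y\max_{y'}\big(f_{y'}+d(y,y')\big)-\E_Uf .
\]
This function is convex, piecewise linear and non-negative, so it attains its minimum over $V$. Since $\E_UF=\max F$, adding a positive multiple of $F$ to $f$ does not increase $\Psi$. There is therefore a minimiser $f$ that scores a unit vector strictly above $0$. Some subgradient of $\Psi$ at $f$ is orthogonal to $V$, which means that $q\pi\equiv U$ for some response $\pi$. Thus \eqref{eq:balance} holds, and Lemma~\ref{lem:dec} applies. The added variables preserve planarity, and $q_0\to1$ as $n\to\infty$.

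\paragraph{Chains with the Hamming margin.}
Fix a small $\epsilon>0$. Suppose that a distribution $\sigma$ on a chain has $\sigma(y_e\ne0)\le\epsilon$ for every edge $e$. Then there is a distribution $\tilde\sigma\equiv\sigma$ with $\tilde\sigma_0\ge1-\epsilon$. Indeed, the tables $(\sigma_e-(1-\epsilon)\delta_{00})/\epsilon$ are distributions that agree on shared variables. They are thus the edge marginals of a Markov chain $\sigma'$, and we take $\tilde\sigma=(1-\epsilon)\delta_0+\epsilon\sigma'$.

On a chain of $n\ge2$ variables with alphabet $\{0,1,2\}$, put $z=(2,\dots,2)$. For $c\in\{0,1\}$ and $T\ge1$, define
\[
f^c_y=c\,\one[y_1=2]-\frac{\ln n}2\,\#\{i:y_i=1\}-T\,\#\{i:\text{exactly one of }y_i,y_{i+1}\text{ is }2\}.
\]
Then $f^c_0=0$, $f^c_z=c$, and $f^c_y\le0$ for $y\ne z$. As $T\to\infty$, the distribution $p(f^c)$ concentrates on $\{0,1\}^n\cup\{z\}$. In the limit, each variable is non-zero with probability at most $n^{-1/2}+\exp(c)(1+n^{-1/2})^{-n}$. So we can fix $n$ and $T$ such that each variable is non-zero with probability at most $\epsilon/2$ under $p(f^c)$, for both values of $c$.

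Take $f=f^1$ and $p=p(f)$. There is a response with $\pi_0=\delta_z$ and $\pi_z=\delta_0$, as these choices attain the largest possible augmented scores, $n+1$ and $n$. The distribution
\[
q=\alpha\sum_{k\ge0}(1-\alpha)^k\,\tilde p\,\pi^k
\]
satisfies $q=\alpha\tilde p+(1-\alpha)q\pi$. Since $\tilde p\equiv p(f)$, the vector $f$ is a minimiser, and it has $f_z>f_0$. The terms with even $k$ give
\[
q_0\ge\frac{(1-\epsilon)\alpha}{1-(1-\alpha)^2}=\frac{1-\epsilon}{2-\alpha}.
\]
Letting $\epsilon\to0$ proves the lower bound for chains, and hence for trees.

\paragraph{Chains with the flat margin.}
Let $\alpha\in[0,1]$. Join at least $2/\epsilon$ of the above chains end to end. Let $f$ be the sum of the scores $f^0$ of these blocks, and put $p=p(f)$. Let $Z$ be uniform on the labels that equal $z$ on one block and $0$ elsewhere. Under both $p$ and $Z$, each edge is non-zero with probability at most $\epsilon$.

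The label $0$ and all labels in the support of $Z$ maximise $f$. So setting $\pi_0=Z$, and $\pi_y=\delta_0$ for $y\ne0$, gives a response. For $t\in[0,1]$ put
\[
q^{(t)}=\alpha\tilde p+(1-\alpha)\big(t\tilde Z+(1-t)\delta_0\big).
\]
The continuous map $t\mapsto q^{(t)}_0$ takes values in $[1-\epsilon,1]$, so it has a fixed point $t\ge1-\epsilon$. For this $t$ we have $q^{(t)}\pi=tZ+(1-t)\delta_0$, and \eqref{eq:balance} holds. Thus $f$ is a minimiser, and it is not aligned with $q^{(t)}$.

\paragraph{The case $\alpha=0$ with the Hamming margin.}
This case is essentially due to~\cite{liu,nowak22}, and we include it for completeness. Write $|y|=d(y^*,y)$ and $H=\ell_H(f,y^*)$. Then $\ell_H(f,y)\ge|y|+f_{y^*}-f_y\ge2|y|-H$. By the triangle inequality, the vector $-|\cdot|\in V$ has hinge loss at most $2|y|$ at $y$. Hence $\Reg_q(f)\ge q^*H-(1-q^*)H$, and the threshold is at most $\frac12$. Each family contains the model with one three-valued variable. For that model, constant vectors are minimisers whenever $q^*<\frac12$~\cite{liu}, so the threshold is at least $\frac12$. \qed

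\section{Proof for Relaxed Inference}\label{app:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Put $G(\mu)=\langle\theta,\mu\rangle+d(y^*,\mu)-\sum_C\theta_C(y^*_C)$ and $H=\max_{\mathbb{L}}G=\bar\ell_H(\theta,y^*)$. The polytope $\mathbb{L}$ is defined by linear equations and by $\mu\ge0$. Linear programming duality therefore gives tables $s_C\ge0$, the optimal dual slacks, with
\[
H-G(\mu)=\sum_C\langle s_C,\mu_C\rangle\qquad\text{for all }\mu\in\mathbb{L}.
\]
Evaluating at the point of $\mathbb{L}$ that represents $y^*$ shows that $\sum_Cs_C(y^*_C)=H$.

Put $u_C(y_C)=s_C(y^*_C)\,\one[y_C\ne y^*_C]$. Every entry of $s_C+u_C$ is at least $s_C(y^*_C)$, so on $\mathbb{L}$
\[
G(\mu)-\langle u,\mu\rangle=H-\sum_C\langle s_C+u_C,\mu_C\rangle\le0 .
\]
Now replace $\theta$ by $\theta-u$. The relaxed maximum indexed by $y^*$ falls by $H$. The other maxima do not increase, and neither does the log partition function or its variational replacement, since all are non-decreasing in $\theta$. The linear term of the risk rises by at most $\eta H$. The regret at $\theta$ is therefore at least $((1-\alpha)q^*-\eta)H$.

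The relaxed hinge loss is at least the exact one, so $H\ge1$ whenever the scores are not aligned. This proves the consistency claim and the upper bound $1/(2-\alpha)$ on the threshold. On a chain, every point of $\mathbb{L}$ is the family of marginals of a Markov chain, so the relaxed and exact losses coincide. The lower bound then follows from Theorem~\ref{thm:thresholds}.
\end{proof}

\end{document}
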